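# TESTING AND ESTIMATION UNDER CONDITIONAL INTERVAL QUANTILE INDEPENDENCE WITH MANY STRATA

Claude

*Autonomous unpublished manuscript*

We study interval quantile independence conditional on a categorical covariate with $N$ levels, given $T$ independent and identically distributed observations at each level. The response has a common slope on the regressors over an interval of quantile levels of length $\delta$. We assume bounded nondegenerate regressors, bounded stratum effects, and conditional densities that are bounded above and locally bounded below. Whenever $\delta T$ exceeds a constant, we determine the logarithm of the minimax rate for testing and estimating the slope, up to constant factors that do not depend on $N$, $T$ or $\delta$. Three consequences follow. Order $1/\delta$ observations per stratum are necessary and sufficient for point identification. For each fixed $T$ above this order, the minimax rate is $N^{-\Theta(\delta)}$. For short intervals, order $\delta^{-2}\log N$ observations per stratum are necessary and sufficient for the rate $(NT)^{-1/2}$. The upper bound uses a polynomial index that can be estimated without bias. The lower bound uses planar Brownian motion.

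*MSC 2020 subject classifications:* Primary 62G10, 62C20; secondary 62H20, 62P20.

*Keywords and phrases:* conditional independence, incidental parameters, minimax rate, panel data, quantile regression.

## 1. Introduction

Suppose $Y$ is a univariate response and $\mathbf x$ is a vector of $p$ regressors. Zhu, Zhang and Xu [20] introduced interval quantile independence. In the version used here, it requires that $Q_{Y|\mathbf x}(\tau)=Q_Y(\tau)$ for all levels $\tau$ in an interval $\mathcal I$. It reduces to quantile independence if $\mathcal I$ is a point and to statistical independence if $\mathcal I=(0,1)$. At the end of [20], the authors asked how such dependence can be assessed in the presence of a high dimensional covariate $Z$.

Some structure is needed. If $(\mathbf x,Y,Z)$ is only known to have a density, no test that is valid under conditional independence has power above its level [18]. We consider a categorical $Z$ with $N$ levels, called strata, and $T$ observations in each. This amounts to adjusting for $N$ dummy variables, whose number may be proportional to the sample size $NT$. The null hypothesis is

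$$H_0:\ Q_{Y|\mathbf x,Z}(\tau)=Q_{Y|Z}(\tau)\quad\text{for }\tau\in\mathcal I .\tag{1.1}$$

We measure departure from it by the common slope $\beta$ in the model

$$Q_{Y|\mathbf x,Z=j}(\tau)=\alpha_j(\tau)+\mathbf x^{\mathsf T}\beta\quad\text{for }\tau\in\mathcal I,\quad j=1,\dots,N.\tag{1.2}$$

The functions $\alpha_j$ and the law of $\mathbf x$ vary across strata. Neither linearity nor independence is assumed at levels outside $\mathcal I$. Two settings illustrate the problem.

1. **Clustered surveys.** One asks whether income shifts the central quantiles of wellbeing among households of the same village, while allowing it to affect the tails differently in every village.
2. **Panel data.** The strata are individuals observed over $T$ periods. Then (1.2) is the fixed effects quantile regression model of Koenker [11], with a slope that is constant over $\mathcal I$.

The difficulty is the incidental parameter problem [15], and the two extreme choices of $\mathcal I$ behave very differently. Under independence or stationarity of the errors, the stratum effects can be differenced out, and root-$N$ estimation is possible with fixed $T$ [10]. Under a single quantile restriction with fixed $T$, the slope is in general only partially identified [17, 9]. Khan and Tamer [9] recover point identification from unbounded regressors combined with bounded residuals. Root-$NT$ theory at a single level has required $T$ to grow polynomially in $N$. The conditions are $N^2(\log N)^3=o(T)$ in [8], $N(\log T)^2=o(T)$ in [7], and $N=o(T^3)$ after bias correction in [1, 5], all under smoothness of the densities. Masten and Poirier [13] studied the identifying power of quantile independence over a set of levels in cross-sectional treatment effect models. We know of no earlier identification threshold or minimax rate for (1.2) between the two extremes.

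We describe this whole range in terms of the length $\delta$ of $\mathcal I$. Define

$$L=\log N,\qquad D=\min(T,L),\qquad R=(D/T)^{1/2},\qquad m=\max(1,R/\delta),$$

$$\Psi=\log T+\frac{L+D\log m}{m}.\tag{1.3}$$

Here $R$ is the accuracy with which all $N$ stratum quantiles can be located at once, and $m$ counts the copies of $\mathcal I$ that fit into this uncertainty. Let $\rho$ be the minimax rate for testing (1.1) against (1.2), or for estimating $\beta$. Under conditions (C1)–(C3) below, which bound the regressors, the densities and the stratum effects, we prove that

$$c\,\Psi\le \log(1/\rho)\le C\,\Psi\qquad\text{whenever }\delta T\ge C.\tag{1.4}$$

We also prove that $\beta$ is not point identified if $\delta T\le c$, and that $\rho$ is of order $(NT)^{-1/2}$ if $\delta^2T\ge C\log N$. The constants do not depend on $N$, $T$ or $\delta$.

Under these conditions, an arbitrarily short interval therefore differs in kind from a single level. It permits consistent estimation with a bounded number of observations per stratum, although no stratum quantile can then be estimated consistently.

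Section 2 constructs the index and states the upper and lower bounds. Section 3 draws the consequences for panel quantile regression, and Section 4 discusses limitations. All proofs are in the Appendices.

## 2. Conditional Interval Quantile Independence

### 2.1. Some notations

Fix $p\ge1$, $\kappa\in(0,1/2]$ and $K\ge\max(p,8/\kappa)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(p,\kappa,K)$ and may change from line to line. Let $N\ge3$ and

$$\mathcal I=[\tau_0-\delta/2,\ \tau_0+\delta/2]\subset(0,1),\qquad \tau_0\in[\kappa,1-\kappa].$$

For a law $P$ of $(\mathbf x,Y)$ and $\beta\in\mathbb R^p$, write $\varepsilon=Y-\mathbf x^{\mathsf T}\beta$ and $q=Q_\varepsilon(\tau_0)$. Let $\mathcal M(\beta)$ be the set of laws $P$ such that

$$\operatorname{pr}\{\varepsilon\le Q_\varepsilon(\tau)\mid \mathbf x\}=\tau\quad\text{almost surely, for each }\tau\in\mathcal I,\tag{2.1}$$

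and the following conditions hold.

**(C1)** $\|\mathbf x\|\le1$, and the eigenvalues of $\operatorname{cov}(\mathbf x)$ are at least $1/K$.

**(C2)** The conditional distribution function $F(\cdot\mid\mathbf x)$ of $\varepsilon$ has a density that is at most $K$ everywhere and at least $1/K$ on $[q-1/K,\,q+1/K]$.

**(C3)** $|q|\le K$.

Equation (2.1) is the precise meaning of (1.2). The density need not be continuous, and $Y$ need not have moments.

The strata are independent, and stratum $j$ consists of $T$ independent draws from some $P_j\in\mathcal M(\beta)$. The estimation radius $\rho_{\rm est}$ is the infimum of all $\rho$ for which some estimator satisfies

$$\operatorname{pr}(\|\hat\beta-\beta\|>\rho)\le1/4\quad\text{for all }\beta\text{ and all }P_1,\dots,P_N\in\mathcal M(\beta).$$

The testing radius $\rho_{\rm test}$ is the infimum of all $\rho$ for which some test of $\beta=0$ against $\|\beta\|>\rho$ has both error probabilities uniformly at most $1/4$. Rejecting for large $\|\hat\beta\|$ shows that $\rho_{\rm test}\le2\rho_{\rm est}$.

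### 2.2. The rationale

For a candidate slope $b$, define

$$F_b(y)=\operatorname{pr}(Y-\mathbf x^{\mathsf T}b\le y),\qquad \Lambda_b(y)=\operatorname{cov}\{\mathbf x,\ I(Y-\mathbf x^{\mathsf T}b>y)\},$$

and let $q_b$ be the $\tau_0$-th quantile of $F_b$. By (2.1), $\Lambda_\beta(y)=0$ whenever $F_\beta(y)\in\mathcal I$. The index of [20] integrates squared covariances of this kind, evaluated at quantiles. With many strata, substituting sample quantiles produces a bias that does not average out.

At a fixed threshold $y$, however, $F_b(y)$ and $\Lambda_b(y)$ have unbiased estimates. So does any polynomial in finitely many of them, given enough observations. We therefore take a grid $y_1<\dots<y_M$ whose spacing $h$ is a small multiple of $\delta$.

If $b=\beta$ and the grid covers $q_b$, some $\Lambda_b(y_i)$ vanishes, although we do not know which one. Hence $\prod_i\|\Lambda_b(y_i)\|^2=0$, as in the algebraic treatment of unions of subspaces [19]. This does not identify $\beta$, because for $b\ne\beta$ the covariance may vanish at a level outside $\mathcal I$. We must also discount the grid points whose level is far from $\tau_0$.

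To compare two candidates $b\neq b'$, let $\theta=\|b'-b\|$, take an integer $n\ge2$, and put

$$s_i=\frac{F_b(y_i)-\tau_0}{Kh},\qquad u_i=\frac{(b'-b)^{\mathsf T}\Lambda_b(y_i)}{\theta^2},\qquad A_i=1+u_i^2+s_i^{2n}.$$

The ratio $u_i/A_i$ is at most $|s_i|^{-n}$ in absolute value, *however large $u_i$ is*. Thus dependence outside $\mathcal I$ contributes little to $\sum_iu_i/A_i$, even when it is far stronger than the effect $\theta$ to be detected. This sum is not a polynomial, but only its position relative to a threshold matters, so we can clear the denominators. That device is familiar from the sign representation of Boolean functions [2]. With $g=1/(24K^4)$, our index is

$$\Pi(P;b,b')=\Big(\sum_{i=1}^M\frac{u_i}{A_i}-g\Big)\prod_{k=1}^MA_k=\sum_{i=1}^Mu_i\prod_{k\ne i}A_k-g\prod_{k=1}^MA_k .\tag{2.2}$$

**Proposition 1.** *For each $W\ge1$ there are $\eta_0,c_0\in(0,1)$, depending only on $K$ and $W$, with the following property. Let $\delta>0$, $P\in\mathcal M(\beta)$ and $\|b-\beta\|\le1/(4K)$. Suppose that $h\le\eta_0\delta$, $Mh\le W$ and $y_1\le q_b\le y_M$.*

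(i) *If $\|\beta-b\|\le\eta_0\theta$, then $\Pi(P;b,b')\le-(c_0M)^{2nM}$.*

(ii) *If $\|\beta-b'\|\le\eta_0\theta$, then $\Pi(P;b,b')\ge(c_0M)^{2nM}$.*

The sign of the index selects the correct candidate in every stratum, so it survives averaging over strata. With $n=2$ and $M$ of order $1/\delta$, the index has degree of order $1/\delta$, however close $b$ and $b'$ are. This is why a bounded $T$ can suffice.

### 2.3. Minimax properties

We now turn the index into an estimator. The constants $C_0,C_1\ge1$ and $\eta\in(0,1/18]$ are chosen in Appendix B. The constants $\eta_0$ and $c_0$ are those of Proposition 1 with $W=2C_1+3$.

**Step 1.** Using stratum $N$ only, let $\hat S(\alpha,b)$ be the sample mean of $(1,\mathbf x^{\mathsf T})^{\mathsf T}\{I(Y\le\alpha+\mathbf x^{\mathsf T}b)-\tau_0\}$. Let $(\tilde\alpha,\tilde\beta)$ minimize $\|\hat S\|$ to within $T^{-1/2}$. Let $\mathcal B$ be the closed ball with center $\tilde\beta$ and radius $C_0T^{-1/2}$.

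**Step 2.** If $L/T\le1/(36K^4)$, let $\hat q_j$, for $j<N$, be the sample $\tau_0$-th quantile of $Y-\mathbf x^{\mathsf T}\tilde\beta$ among the first $\lfloor T/2\rfloor$ observations of stratum $j$. Otherwise let $\hat q_j=0$.

**Step 3.** Put

$$h=\eta_0\min(\delta,R),\qquad M=2\lceil C_1R/h\rceil+1,\qquad n=\lfloor\eta D/M\rfloor .$$

If $n<2$, return $\hat\beta=\tilde\beta$. Otherwise use in stratum $j<N$ the grid of $M$ points with spacing $h$ centered at $\hat q_j$.

From the last $\lceil T/2\rceil$ observations of the stratum, form $(2n+2)M$ disjoint blocks of size $T_1=\lfloor T/(6nM)\rfloor$. For each $i$, use two blocks to compute unbiased estimates $\hat u_{i,1},\hat u_{i,2}$ from sample covariances. Use $2n$ blocks to compute unbiased estimates $\hat s_{i,1},\dots,\hat s_{i,2n}$ from sample proportions. Define $\hat\Pi_j(b,b')$ by the last expression in (2.2), with $u_i$ replaced by $\hat u_{i,1}$ and $A_i$ replaced by

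$$\hat A_i=1+\hat u_{i,1}\hat u_{i,2}+\prod_{l=1}^{2n}\hat s_{i,l}.$$

**Step 4.** Let $\rho_0=RM^{-n}\exp(-\eta L/M)$, and let $\Gamma$ be a maximal $\eta_0\rho_0$-separated subset of $\mathcal B$. For $b,b'\in\Gamma$, say that $b'$ *beats* $b$ if $\|b-b'\|\ge\rho_0$ and $\sum_{j<N}\hat\Pi_j(b,b')>0$. Return as $\hat\beta$ any unbeaten point of $\Gamma$, or $\tilde\beta$ if there is none.

When $T$ is large, a simpler estimator is available. Let $\hat\Lambda(b)$ be the average over $j<N$ of the unbiased sample covariance between $\mathbf x$ and $I(Y-\mathbf x^{\mathsf T}b>\hat q_j)$, computed from the last $\lceil T/2\rceil$ observations. Let $\check\beta$ minimize $\|\hat\Lambda(b)\|$ over a maximal $(NT)^{-1/2}$-separated subset of $\mathcal B$.

**Theorem 1.** *There are constants $c,C$ such that the following hold for all $\beta\in\mathbb R^p$ and all $P_1,\dots,P_N\in\mathcal M(\beta)$.*

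1. *If $\delta T\ge C$, then $\operatorname{pr}\{\|\hat\beta-\beta\|>\exp(-c\Psi)/2\}\le1/4$.*
2. *If $\delta^2T\ge C\log N$, then $\operatorname{pr}\{\|\check\beta-\beta\|>C(NT)^{-1/2}\}\le1/4$.*

The next theorem gives the matching lower bounds. They apply to all tests, and hence to all estimators.

**Theorem 2.** *There are constants $c,C$ such that the following hold.*

1. *If $\delta T\le c$, there are $\beta$ with $\|\beta\|\ge c/T$ and finitely supported distributions $\pi_0$ on $\mathcal M(0)$ and $\pi_1$ on $\mathcal M(\beta)$ such that $\int P^{\otimes T}d\pi_0=\int P^{\otimes T}d\pi_1$. Consequently $\rho_{\rm test}\ge c/T$ for every $N$.*
2. *In all cases, $\rho_{\rm test}\ge c(NT)^{-1/2}$.*
3. *If $\delta T\ge1$, then $\rho_{\rm test}\ge\exp(-C\Psi)$.*

Theorems 1 and 2 give (1.4) for both radii.

The proof of the third part starts from the classical duality between tests and convex hulls [12]. The combination of duality with complex analysis in mixture problems follows Polyanskiy and Wu [16]. The additional difficulty here is that (2.1) must hold exactly in every stratum, and it is not a linear constraint on $P$.

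We move the stratum quantile along a complex Brownian path. Each time the path meets a new real location, the mean of a separating statistic can be enlarged by a factor inversely proportional to the slope. A growth bound on this mean then prevents the slope from being too small. The factor $\log m$ in (1.3) arises because planar Brownian motion hits a short segment with logarithmically small probability, as in the range problem of Dvoretzky and Erdős [6].

## 3. Application to Panel Quantile Regression

In a panel, the $P_j$ are usually regarded as independent draws from an unknown distribution $\pi$ on $\mathcal M(\beta)$. The slope is *point identified* if $\int P^{\otimes T}d\pi$ determines $\beta$, whatever $\pi$ may be. The following theorem gives the number of periods needed for each goal.

**Theorem 3.** *Consider model (2.1) under (C1)–(C3), with a fixed $\delta>0$. Let $\rho$ denote either $\rho_{\rm test}$ or $\rho_{\rm est}$. There are constants $c,C$, not depending on $\delta$, such that the following hold.*

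1. *If $T\le c/\delta$, the slope is not point identified. If $T\ge C/\delta$ is fixed, the slope is point identified and has a uniformly consistent estimator, and for all sufficiently large $N$,*
$$N^{-C\delta}\le\rho\le N^{-c\delta}.$$
2. *If $T/\log N\to r\in(0,\infty)$ as $N\to\infty$, then eventually $N^{-C\phi}\le\rho\le N^{-c\phi}$, where*
$$\phi=\begin{cases}\delta+\delta r\log(1/\delta),& r\le1,\\ \delta r^{1/2}\log\{e/(\delta r^{1/2})\},&1\le r\le\delta^{-2},\\ 1,& r\ge\delta^{-2}.\end{cases}$$
3. *If $T\ge C\delta^{-2}\log N$, then $c(NT)^{-1/2}\le\rho\le C(NT)^{-1/2}$. Conversely, if $\delta\le c$ and $T\le c\delta^{-2}\log N$, then $\rho\ge N^{-1/4}$ for all sufficiently large $N$.*

The constants in the first part do not depend on $T$. Once $T$ exceeds $C/\delta$, no fixed number of additional periods changes the order of the exponent. In particular, for short intervals the slope is identified but cannot be estimated uniformly at the root-$N$ rate with any fixed $T$.

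The identification result uses bounded regressors, in contrast to the point identification result of [9]. It also does not require the individual effects to be pure location shifts, in contrast to [4]. The third part allows $N$ to be exponentially large in $T$, compared with $N=o(T^3)$ in [1, 5], and needs no smoothness of the densities. These gains have a price. The papers [1, 5, 9] impose their restriction at only one level, and [5, 9] allow serial dependence.

Condition (C3) bounds the individual effects. It is used only in Step 2, and only when $L/T>1/(36K^4)$. All three theorems also hold for unrestricted effects with bounded errors, that is, with (C3) replaced by $|\varepsilon-q|\le K$ almost surely. It suffices to replace $\hat q_j=0$ in Step 2 by the first residual $Y-\mathbf x^{\mathsf T}\tilde\beta$ of stratum $j$. The distributions used for Theorem 2 satisfy both versions of the condition.

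## 4. Concluding Remarks

Interval quantile independence was proposed in [20] as an intermediate notion between quantile independence and statistical independence. After conditioning on many strata, (1.4) quantifies where it lies. Identification costs order $1/\delta$ observations per stratum, and for short intervals the parametric rate costs order $\delta^{-2}\log N$.

The results have several limits. The rate (1.4) is sharp on the logarithmic scale, and the constants in the two thresholds remain undetermined. The estimator $\hat\beta$ uses the bound $K$ and is designed to establish the rate; we have not studied its numerical performance. Independence within strata is essential to our construction.

Some restriction on the alternative, such as a common slope, is also necessary. For a short interval and any fixed $T$, a positive fraction of strata can violate (1.1) without changing the distribution of the data. We show this at the end of Appendix C.

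## APPENDIX A: PROOF OF PROPOSITION 1

Call a threshold $y$ *inner* if $|F_b(y)-\tau_0|\le\delta/(4K^2)$, and *outer* otherwise.

**Lemma 1.** *Let $P\in\mathcal M(\beta)$ and $\Delta=\beta-b$, with $\|\Delta\|\le1/(4K)$. Then $|q_b-q|\le\|\Delta\|$, and for all $y$,*

$$K^{-1}\min\{|y-q_b|,\ 1/(2K)\}\le|F_b(y)-\tau_0|\le K|y-q_b|,\tag{A.1}$$

$$\|\Lambda_b(y)\|\le K\|\Delta\|+2K|y-q_b|.\tag{A.2}$$

*If $y$ is inner, then $\Lambda_b(y)=H\Delta$ for a symmetric matrix $H$ with eigenvalues in $[K^{-2},K]$.*

*Proof.* We have $F_b(y)=EF(y-\mathbf x^{\mathsf T}\Delta\mid\mathbf x)$. Hence $F_b(q-\|\Delta\|)\le\tau_0\le F_b(q+\|\Delta\|)$. The density of $F_b$ is at most $K$ everywhere and at least $1/K$ within distance $3/(4K)$ of $q$. This gives $|q_b-q|\le\|\Delta\|$ and (A.1).

Let $y$ be inner, and put $\tau=F_b(y)\in\mathcal I$ and $Q=Q_\varepsilon(\tau)$. By (C2) and (A.1), both $|Q-q|$ and $|y-q_b|$ are at most $1/(4K)$. So $Q$ and $y-\mathbf x^{\mathsf T}\Delta$ both lie within $1/K$ of $q$. By (2.1) and (C2),

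$$\tau-F(y-\mathbf x^{\mathsf T}\Delta\mid\mathbf x)=F(Q\mid\mathbf x)-F(y-\mathbf x^{\mathsf T}\Delta\mid\mathbf x)=\bar f(\mathbf x)\,(\mathbf x^{\mathsf T}\Delta-y+Q),$$

where $\bar f(\mathbf x)\in[1/K,K]$. The left side has mean zero. Therefore $y-Q=\bar{\mathbf x}^{\mathsf T}\Delta$, where $\bar{\mathbf x}=E(\bar f\mathbf x)/E\bar f$. Multiplying by $\mathbf x-\bar{\mathbf x}$ and taking expectations gives $\Lambda_b(y)=H\Delta$ with

$$H=E\{\bar f\,(\mathbf x-\bar{\mathbf x})(\mathbf x-\bar{\mathbf x})^{\mathsf T}\}.$$

Since $K^{-1}\operatorname{cov}(\mathbf x)\preceq H\preceq E(\bar f\mathbf x\mathbf x^{\mathsf T})$, the eigenvalue bounds follow from (C1).

Finally, $q_b$ is inner and $\|\Lambda_b(y)-\Lambda_b(q_b)\|\le2|F_b(y)-\tau_0|$. This proves (A.2). $\square$

*Proof of Proposition 1.* In this proof the constants depend only on $K$ and $W$. Take $\eta_0\le1/(4K^3)$.

Relabel the grid points in increasing order of distance from $q_b$. Then $|y_1-q_b|\le h$, so $y_1$ is inner and $|s_1|\le1$. Also $(k-1)h/2\le|y_k-q_b|\le W$ for every $k$. By (A.1), $|s_k|\ge(k-1)/(4K^3W)$, and hence

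$$\max(1,|s_k|)\ge c_1k,\qquad c_1=1/(8K^3W).\tag{A.3}$$

It follows that

$$\prod_kA_k\ge(c_1^MM!)^{2n}\ge(c_1M/e)^{2nM}.\tag{A.4}$$

At an outer point, $|s_k|>1/(4K^3\eta_0)\ge1$ and $|u_k|/A_k\le|s_k|^{-n}\le s_k^{-2}$. By (A.3),

$$\sum_{k\ {\rm outer}}\frac{|u_k|}{A_k}\le\sum_{k\ge1}\min\{(4K^3\eta_0)^2,\ (c_1k)^{-2}\}\le C\eta_0 .$$

(i) At inner points, Lemma 1 gives $|u_k|\le K\eta_0$. Since $A_k\ge(c_1k)^2$, these points also contribute at most $C\eta_0$. Thus $\sum_ku_k/A_k\le g/2$ if $\eta_0$ is small enough.

(ii) Now $\Delta$ differs from $b'-b$ by at most $\eta_0\theta$ in norm. At inner points, Lemma 1 gives

$$u_k\in[K^{-2}-K\eta_0,\ K+K\eta_0]\subset[1/(2K^2),\ 2K].$$

All inner terms are therefore positive, and $u_1/A_1\ge(2K^2)^{-1}/(2+4K^2)\ge2g$. Thus $\sum_ku_k/A_k\ge2g-C\eta_0\ge3g/2$ if $\eta_0$ is small enough.

In both cases the conclusion follows from (2.2) and (A.4), with $c_0=gc_1/(2e)$. $\square$

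## APPENDIX B: PROOF OF THEOREM 1

In both parts the hypothesis allows us to assume that $T$ exceeds any given constant. Note that $T^{-1/2}\le R\le1$. Write $q_j$ and $q_{j,b}$ for the values of $q$ and $q_b$ under $P_j$.

**The preliminary estimates.** Let $S=E\hat S$, $\mathbf w=(1,\mathbf x^{\mathsf T})^{\mathsf T}$ and $\gamma=(\alpha-q_N,(b-\beta)^{\mathsf T})^{\mathsf T}$. Condition (C1) gives $E(\mathbf w^{\mathsf T}\gamma)^2\ge c\|\gamma\|^2$ and $|\mathbf w^{\mathsf T}\gamma|\le2\|\gamma\|$. By (2.1) and (C2),

$$\gamma^{\mathsf T}S(\alpha,b)=E[\mathbf w^{\mathsf T}\gamma\,\{F(q_N+\mathbf w^{\mathsf T}\gamma\mid\mathbf x)-\tau_0\}]\ge K^{-1}E\{|\mathbf w^{\mathsf T}\gamma|\min(|\mathbf w^{\mathsf T}\gamma|,K^{-1})\}\ge\frac{c\|\gamma\|^2}{\max(1,\|\gamma\|)} .$$

Hence $\|S(\alpha,b)\|\ge c\min(\|\gamma\|,1)$, while $S(q_N,\beta)=0$.

Each coordinate of $\hat S$ is a sample mean over a bounded Vapnik–Chervonenkis subgraph class. Therefore $E\sup\|\hat S-S\|\le CT^{-1/2}$ [21, Theorems 2.6.7 and 2.14.1]. By Markov's inequality we can choose $C_0$ so that, with probability at least $0.95$,

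$$\|\tilde\beta-\beta\|\le C_0T^{-1/2}.\tag{B.1}$$

Condition on stratum $N$ and assume (B.1). Then $\beta\in\mathcal B$, and every $b\in\mathcal B$ satisfies $\|b-\beta\|\le\min\{2C_0R,\ 1/(4K)\}$.

Suppose $L/T\le1/(36K^4)$. Then $R^2=L/T$ and $3KR\le1/(2K)$. By (A.1) and Hoeffding's inequality,

$$\operatorname{pr}(|\hat q_j-q_{j,\tilde\beta}|>3KR)\le2\exp(-18\lfloor T/2\rfloor R^2)\le2N^{-6}.$$

In the remaining case $R\ge1/(6K^2)$, and (C3) gives $|\hat q_j-q_j|\le6K^3R$. By Lemma 1 and a union bound, we can choose $C_1$ so that, with conditional probability at least $0.99$,

$$|\hat q_j-q_{j,b}|\le C_1R\qquad\text{for all }j<N\text{ and }b\in\mathcal B.\tag{B.2}$$

From now on we condition on all data used in Steps 1 and 2, and assume (B.1) and (B.2). It suffices to prove each bound with conditional probability at least $0.9$.

**Part 1.** Since $R/h=m/\eta_0$, we have

$$m\le M\le Cm,\qquad R\le Mh\le WR.$$

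By (B.2), Proposition 1 applies in every stratum $j<N$ to every $b\in\mathcal B$.

Suppose first that $n\ge2$. Until $\eta$ is chosen below, no constant depends on it. We have $nM\le\eta D$, so

$$T_1\ge T/(6\eta D)-1\ge2T/D=2R^{-2}\ge 2.$$

The blocks use at most $3nMT_1\le T/2$ observations. They are independent, so $E\hat\Pi_j(b,b')=\Pi(P_j;b,b')$.

Write $\|\cdot\|_2$ for the $L^2$ norm, and let $b,b'\in\Gamma$ satisfy $\theta=\|b-b'\|\ge\rho_0$. On a block, a sample proportion or sample covariance has standard deviation at most $CT_1^{-1/2}\le CR$, with constant $1$ for the proportion. Since $|y_i-q_{j,b}|\le Mh\le WR$, the bounds (A.1) and (A.2) give

$$\|\hat s_{i,l}\|_2\le M+R/h\le2M,\qquad\|\hat u_{i,l}\|_2\le CR/\theta\le CM^n\exp(\eta L/M).$$

The $L^2$ norm of a product of independent variables is the product of their norms. Hence both $\|\hat A_i\|_2$ and $\|\hat u_{i,1}\|_2$ are at most $\bar A=C(2M)^{2n}\exp(2\eta L/M)$, and

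$$\frac{\|\hat\Pi_j(b,b')\|_2}{(c_0M)^{2nM}}\le\frac{(M+1)\bar A^M}{(c_0M)^{2nM}}\le C^{nM}N^{2\eta}\le N^{C\eta}.\tag{B.3}$$

The last step uses $nM\le\eta L$. Similarly $R/\rho_0\le\exp(nM+\eta L)\le N^{2\eta}$, so a volume comparison gives $|\Gamma|\le CN^{2p\eta}$.

Choose $b^*\in\Gamma$ with $\|b^*-\beta\|\le\eta_0\rho_0$, and consider any $b\in\Gamma$ with $\|b-b^*\|\ge\rho_0$. Proposition 1 shows that, for all $j<N$,

$$\Pi(P_j;b^*,b)\le-(c_0M)^{2nM},\qquad\Pi(P_j;b,b^*)\ge(c_0M)^{2nM}.$$

By (B.3) and Chebyshev's inequality, each of the sums $\sum_j\hat\Pi_j(b^*,b)$ and $\sum_j\hat\Pi_j(b,b^*)$ fails to have the sign of its mean with probability at most $N^{C\eta}/(N-1)$. The probability of a failure for some such $b$ is therefore at most $CN^{C\eta-1}$.

Since $n\ge2$ forces $L\ge2/\eta$, we can fix $\eta$ so small that this probability is at most $CN^{-1/2}\le Ce^{-1/\eta}\le0.1$. If there is no failure, $b^*$ is unbeaten and beats every point at distance at least $\rho_0$ from it. Then $\|\hat\beta-\beta\|\le2\rho_0$.

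Next, $n\ge\eta D/(2M)$ and $m\le M\le Cm$ imply

$$\log(1/\rho_0)\ge n\log M+\eta L/M\ge c(L+D\log m)/m.$$

Also $\hat\beta\in\mathcal B$, so $\|\hat\beta-\beta\|\le2C_0T^{-1/2}$. Taking the geometric mean of the two error bounds gives, for large $T$,

$$\|\hat\beta-\beta\|\le T^{-1/8}\rho_0^{1/2}/2\le\exp(-c\Psi)/2.$$

Suppose now that $n<2$, with $\eta$ fixed as above. Then $M>\eta D/2$, so $m\ge cD$. If $T\le L$, then $m=1/\delta$ and $D=T$, so $\delta T\le1/c$. This is excluded by taking the constant in the hypothesis large.

Hence $T>L$, $D=L$ and $m\ge\max(1,cL)$. The function $(1+\log m)/m$ decreases on $[1,\infty)$, so

$$\Psi\le\log T+C(1+\log L)\le C\log T .$$

The required bound now follows from (B.1).

**Part 2.** Here $R\le\delta/C^{1/2}$, with $C$ as large as we wish. By (A.1) and (B.2), $\hat q_j$ is an inner threshold for every $j<N$ and every $b\in\mathcal B$. Averaging the matrices of Lemma 1 gives

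$$K^{-2}\|b-\beta\|\le\|E\hat\Lambda(b)\|\le K\|b-\beta\|.$$

Changing one observation changes $\hat\Lambda(b)$ by at most $C/(NT)$. Put $\nu=(NT)^{-1/2}$. For $A>0$, the bounded differences inequality, applied to each coordinate, yields

$$\operatorname{pr}\Big\{\|\hat\Lambda(b)-E\hat\Lambda(b)\|>A\nu+\frac{\|b-\beta\|}{2K^2}\Big\}\le2p\exp\Big(-cA^2-\frac{c\|b-\beta\|^2}{\nu^2}\Big).$$

The sum of the right side over any $\nu$-separated set is at most $C\exp(-cA^2)$. This is below $0.1$ for a large constant $A$. Outside these events, every point of the set satisfies $\|\hat\Lambda(b)\|\ge\|b-\beta\|/(2K^2)-A\nu$, and the point nearest to $\beta$ satisfies $\|\hat\Lambda(b)\|\le C\nu$. Hence $\|\check\beta-\beta\|\le C\nu$. $\square$

## APPENDIX C: PROOF OF THEOREM 2

**A family of distributions.** Let $\mathbf x$ be uniform on $\{-p^{-1/2},p^{-1/2}\}^p$, so that (C1) holds. Let $\xi\in\{-1,1\}$ be the sign of its first coordinate. Write $\beta_\theta=(p^{1/2}\theta,0,\dots,0)^{\mathsf T}$, so that $\mathbf x^{\mathsf T}\beta_\theta=\theta\xi$.

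Put $a=\kappa/4$. For $|z|\le1/2$, let $\Phi_z$ be the continuous distribution function on $[-2,2]$ that equals $\tau_0+a(y-z)$ on $[-1,1]$ and is linear on $[-2,-1]$ and on $[1,2]$.

In this appendix $h\in(0,1/8]$ denotes a number with $\delta\le ah$. Let $z_i=6hi$, for all integers $i$ with $|z_i|\le1/4$. Let $\varphi_i$ be the continuous function that equals $1$ on $[z_i-2h,z_i+2h]$, vanishes outside $[z_i-3h,z_i+3h]$, and is linear in between. For a vector $v$ with $|v_i|\le h/2$, define $P_{z,v}$ by

$$\operatorname{pr}(Y\le y\mid\mathbf x)=\Phi_z(y)-a\xi\sum_iv_i\varphi_i(y).$$

The conditional density is at most $1$, and on $[-1,1]$ it is at least $a/2\ge1/K$. The law $P_{z,v}$ is affine in $(z,v)$.

If $|z-z_i|\le h$ and $\tau\in\mathcal I$, the point $z+(\tau-\tau_0)/a+\xi v_i$ lies within $2h$ of $z_i$. Substitution shows that it is the conditional $\tau$-th quantile of $Y$. Thus (2.1), (C2) and (C3) hold with $q=z$, and

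$$P_{z,v}\in\mathcal M(\beta_{v_i})\qquad\text{whenever }|z-z_i|\le h.\tag{C.1}$$

**Part 1.** Suppose $\delta T\le a/24$ and take $h=1/(24T)$, so that $i$ ranges over $-T,\dots,T$. Let $v_i=0$ for even $i$ and $v_i=h/2$ for odd $i$. The map $z\mapsto P_{z,v}^{\otimes T}$ is a polynomial of degree at most $T$, so its finite difference of order $2T$ vanishes:

$$\sum_{i=-T}^T(-1)^i\binom{2T}{T+i}P_{z_i,v}^{\otimes T}=0.$$

The even and odd terms have equal total weight. By (C.1), after normalization they define $\pi_0$ on $\mathcal M(0)$ and $\pi_1$ on $\mathcal M(\beta_{h/2})$. Drawing the $P_j$ independently from $\pi_0$ or from $\pi_1$ gives the same law for the data. Hence $\rho_{\rm test}\ge1/(48T)$.

**Part 2.** Let $\varepsilon$ be independent of $\mathbf x$, with density $f(y)=\cos^2(\pi y/2)$ on $[-1,1]$. Monotonicity of $f$ on each half of this interval gives $f(q)\ge\kappa$. Since $f$ is $\pi/2$-Lipschitz and $K\ge8/\kappa$, conditions (C2) and (C3) hold.

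The function $f^{1/2}$ is Lipschitz with compact support. So the squared Hellinger distance between the laws of the data under slopes $0$ and $\beta$ is at most $CNT\|\beta\|^2$. For $\|\beta\|=c(NT)^{-1/2}$ with $c$ small, their total variation distance is below $1/2$. No test can then have both errors at most $1/4$.

**Part 3.** If $m<8/a$, then $\Psi\ge c\log(NT)$ and Part 2 suffices. Assume $m\ge8/a$ and take $h=\delta/a=R/(am)$. Then $1/T\le h\le R/8$. We show that every $\theta$ with $\rho_{\rm test}<\theta\le h/2$ satisfies

$$\log\frac{h}{2T^2\theta}\le C\,\frac{L+D\log m}{m}.\tag{C.2}$$

This implies $\rho_{\rm test}\ge(2T^3)^{-1}\exp\{-C(L+D\log m)/m\}$, which proves the claim because $T\ge2$.

*Step 1: a separating statistic.* Let $\mathcal C_0$ and $\mathcal C_1$ be the convex hulls of the laws $P_{z,v}^{\otimes T}$ with $P_{z,v}\in\mathcal M(0)$ and $P_{z,v}\in\mathcal M(\beta_\theta)$, respectively. These laws have a common dominating measure.

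Let $\mu_0\in\mathcal C_0$ and $\mu_1\in\mathcal C_1$. Since $\theta>\rho_{\rm test}$, the total variation distance between $\mu_0^{\otimes N}$ and $\mu_1^{\otimes N}$ is at least $1/2$. So the $L^1$ distance between $\mu_0$ and $\mu_1$ is at least $1/N$.

Apply the Hahn–Banach theorem to $\mathcal C_1-\mathcal C_0$ and the open ball of radius $1/N$ in $L^1$. After subtracting a constant from the resulting function, we obtain $\psi$ with $|\psi|\le2$ such that

$$\int\psi\,d\mu_0\le-\frac1{2N},\qquad\int\psi\,d\mu_1\ge\frac1{2N}\qquad\text{for all }\mu_0\in\mathcal C_0,\ \mu_1\in\mathcal C_1.\tag{C.3}$$

*Step 2: analytic continuation.* For $\zeta\in\mathbb C$, define the complex measure

$$P_{(\sin\zeta)/2,\,v}=\frac{1+\sin\zeta}2P_{1/2,v}+\frac{1-\sin\zeta}2P_{-1/2,v}.$$

For real $\zeta$ this agrees with the earlier definition. Let $G(\zeta,v)=\int\psi\,dP_{(\sin\zeta)/2,\,v}^{\otimes T}$. This function is entire in $\zeta$ and is a polynomial of degree at most $T$ in $v$. The identity $|1+\sin\zeta|+|1-\sin\zeta|=2\cosh(\operatorname{Im}\zeta)$ gives

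$$|G(\zeta,v)|\le2\cosh^T(\operatorname{Im}\zeta).\tag{C.4}$$

By (C.1) and (C.3), we also have $|G(0,0)|\ge1/(2N)$.

*Step 3: the gain at a new location.* Define the disjoint closed sets

$$J_i=\{\zeta\in\mathbb R:|(\sin\zeta)/2-z_i|\le h\}.$$

Suppose $\zeta\in J_i$ and $v_i=0$. Let $\chi(s)$ be the value of $G(\zeta,v)$ when $v_i$ is replaced by $s$. By (C.1) and (C.3), $\chi(0)<0<\chi(\theta)$.

Markov's polynomial inequality [3] states that $\max|\chi'|\le(2T^2/h)\max|\chi|$ on $[-h/2,h/2]$ for a polynomial of degree at most $T$. Therefore

$$|G(\zeta,v)|\le\chi(\theta)-\chi(0)\le\frac{2T^2\theta}h\max_{|s|\le h/2}|\chi(s)|.\tag{C.5}$$

Replacing $v_i$ by the smallest maximizer of $|\chi|$, which is a measurable choice, multiplies $|G|$ by at least $h/(2T^2\theta)$.

*Step 4: a Brownian path.* Let $B_s$ be a planar Brownian motion started at $0$, and start with $v=0$. When $B$ first meets $J_i$, change $v_i$ as in Step 3. Make no other changes to $v$. Let $\mathcal N_t$ be the number of sets $J_i$ met during $[0,t]$, and let $v(t)$ be the value of $v$ at time $t$.

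For fixed $v$, any starting point and any bounded stopping time $\sigma$, we have

$$E\log|G(B_\sigma,v)|\ge\log|G(B_0,v)|.$$

Indeed, for $\epsilon>0$ the function $\log(|G(\cdot,v)|^2+\epsilon)$ is smooth and subharmonic, and it has at most linear growth by (C.4). By Itô's formula it is a submartingale along $B$. Optional stopping and monotone convergence as $\epsilon\downarrow0$ give the inequality.

By the strong Markov property, we may apply this inequality between the finitely many successive changes of $v$, all stopped at $t$. Applying (C.5) at each change gives

$$E\log|G\{B_t,v(t)\}|\ge-\log(2N)+E(\mathcal N_t)\log\frac h{2T^2\theta}.$$

By (C.4) and $\log\cosh y\le\min(y^2,|y|)$, the left side is at most $\log2+T\min(t,t^{1/2})$.

Put $w=L/D\ge1$ and $t=(Rw)^2$. If $T\ge L$, then $t=L/T$. If $T<L$, then $t^{1/2}=L/T$. In both cases $T\min(t,t^{1/2})=L$, and therefore

$$E(\mathcal N_t)\log\frac h{2T^2\theta}\le4L.\tag{C.6}$$

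*Step 5: the number of locations visited.* On $J_i$ we have $|\sin\zeta|\le3/4$. So $J_i$ consists of two intervals in each period of length $2\pi$, each of length between $4h$ and $7h$. If $|z_i|\le R/4$, one of these intervals lies in $[-2R,2R]$. There are at least $R/(24h)=am/24$ such indices. Fix one of them.

Let $\ell_s$ be the local time of $\operatorname{Im}B$ at zero; see [14]. For a real starting point, $E\ell_s=(2s/\pi)^{1/2}$. Put

$$V_t=\int_0^tI(\operatorname{Re}B_s\in J_i)\,d\ell_s.$$

This process increases only when $B_s\in J_i$. The strong Markov property at the hitting time of $J_i$ gives

$$E_0V_t\le\operatorname{pr}_0(B\text{ meets }J_i\text{ by time }t)\ \sup_{\zeta\in\mathbb R}E_\zeta V_t,\tag{C.7}$$

where the subscript is the starting point. The two coordinates of $B$ are independent. Hence, for real $\zeta$ and a standard normal $U$,

$$E_\zeta V_t=\int_0^t(2\pi s)^{-1/2}\operatorname{pr}(\zeta+s^{1/2}U\in J_i)\,ds.$$

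The density of $s^{1/2}U$ modulo $2\pi$ is at most $C(1+s^{-1/2})$. So the probability in the integrand is at most $\min\{1,Ch(1+s^{-1/2})\}$. Splitting the integral at $h^2$ and using $t/h^2=(amw)^2$ gives

$$\sup_{\zeta\in\mathbb R} E_\zeta V_t\le Ch\{1+\log(t/h^2)+t^{1/2}\}\le Ch(w+\log m).$$

For $\zeta=0$ and $t/2\le s\le t$, the same probability is at least $ch/R$. If $T\ge L$, this holds because $t=R^2$ and $J_i$ contains an interval of length $4h$ inside $[-2R,2R]$. If $T<L$, it holds because $R=1$ and $s\ge1/2$, so the density of $s^{1/2}U$ modulo $2\pi$ is bounded below. Thus $E_0V_t\ge ct^{1/2}h/R=chw$.

By (C.7), $B$ meets $J_i$ by time $t$ with probability at least $cw/(w+\log m)$. Summing over the indices with $|z_i|\le R/4$ gives

$$E(\mathcal N_t)\ge\frac{cmw}{w+\log m}=\frac{cmL}{L+D\log m}.$$

Together with (C.6), this proves (C.2). $\square$

**Heterogeneous alternatives.** We verify the claim made in Section 4. Let $\delta\le a/16$ and $h=1/16$, so that the only index is $i=0$, and take $v_0=h/2$. Then $P_{0,v}\in\mathcal M(\beta_{h/2})$. For $z\in[1/4,1/2]$, the quantiles at levels in $\mathcal I$ avoid the support of $\varphi_0$, so $P_{z,v}\in\mathcal M(0)$.

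Lagrange interpolation writes $P_{0,v}^{\otimes T}$ as a signed combination of $T+1$ laws $P_{z,v}^{\otimes T}$ with $z\in[1/4,1/2]$. Moving the negative terms to the other side and normalizing gives two equal mixtures. One is supported on $\mathcal M(0)$, and the other gives positive weight to $P_{0,v}$.

## APPENDIX D: PROOF OF THEOREM 3

1. Failure of identification is Theorem 2(1). For fixed $T\ge C/\delta$ and $L\ge T$, we have $m=1/\delta$ and
$$\Psi=\delta L+\log T+\delta T\log(1/\delta).$$
This lies in $[\delta L,2\delta L]$ for large $N$, so (1.4) gives the rate.

   For consistency, divide the strata into $\lfloor N^{1/2}\rfloor$ groups of that size and compute $\hat\beta$ in each. By Theorem 1 and Hoeffding's inequality, the coordinatewise median of these estimates is uniformly consistent. It remains consistent when the $P_j$ are drawn from any $\pi$. Thus two different slopes cannot generate the same law $\int P^{\otimes T}d\pi$.

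2. Here $\delta T\to\infty$, and substitution in (1.3) gives $\Psi/L\to\phi$. Apply (1.4).

3. The first assertion combines Theorem 1(2) and Theorem 2(2). For the converse, let $\delta\le c_*$ and $T\le c_*\delta^{-2}L$, with $c_*<1$ to be chosen. Both radii are nonincreasing in $T$, so we may take $T=\lfloor c_*\delta^{-2}L\rfloor$. Then (1.4) applies for large $N$, and $m\ge c_*^{-1/2}$. Hence
$$\Psi/L\le o(1)+(1+\log m)/m,$$
which is smaller than any prescribed positive constant if $c_*$ is small and $N$ is large. By (1.4), $\rho\ge N^{-1/4}$. $\square$
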